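\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\MI}{\mathrm I}
\DeclareMathOperator{\Var}{Var}

\title{A Tight Trade-off Between Tests and Tests per Item\\
for Partial Detection in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study randomized non-adaptive algorithms that find $\ell$ defective items among $n$, when the number $d\ge2\ell$ of defectives is unknown and $n/\ell$ exceeds an absolute constant. Bshouty recently showed that the right number of tests is of order $\ell\log^2(n/\ell)$. We ask how far this can be improved by testing each item fewer times, or by lowering the constant.

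If each item may take part in at most $\gamma\le\ln(n/\ell)$ tests, we prove that
\[
  \Theta\!\left(\gamma^2\ell\,(n/\ell)^{1/\gamma}\right)
\]
tests are necessary and sufficient for success probability $2/3$. Bshouty's bound is the endpoint $\gamma\approx\ln(n/\ell)$. The lower bound holds even if every test reports its exact number of defectives.

For ordinary tests, fixed success probability $p\in(0,1)$, $\ell\to\infty$, and $\sqrt{\ln(n/\ell)}\ll\gamma\ll\ln(n/\ell)$, we determine the leading constant exactly: it is $p/e$. With no limit on $\gamma$, and $\ell,n/\ell\to\infty$, we place the coefficient of $\ell\ln^2(n/\ell)$ between $3p/\pi^2$ and $p/(2\ln2)$.
\end{abstract}

\section{Introduction}

In group testing, an unknown set $I\subseteq[n]$ of defective items can be examined only through pools. Testing a pool $Q\subseteq[n]$ reveals whether $Q$ meets $I$. The subject began with Dorfman \cite{Dorfman} and is surveyed in \cite{AJS}. An algorithm is non-adaptive if it chooses all its pools before it sees any answer.

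In \emph{partial detection}, it is enough to output $\ell$ of the $d=|I|$ defectives. Early results, mostly on deterministic algorithms, appear in \cite{ADL,Katona,GV}. For randomized non-adaptive algorithms that do not know $d$, Bshouty and Haddad-Zaknoon \cite{BHZ} gave an algorithm with $O(\ell\log^2n)$ tests and a nearly matching lower bound. Bshouty \cite{Bshouty} then obtained the order $\ell\log^2(n/\ell)$. His lower bound rests on scale locality: the entropies of one test, summed over dyadic values of $d$, are bounded. For $\ell=1$, an argument of this kind was given by Kawachi, Rossman, and Watanabe \cite{KRW} in their work on witness finding with monotone queries.

These algorithms place some items in many tests, whereas a physical sample can be divided only so often. Items are called \emph{$\gamma$-divisible} if each may take part in at most $\gamma$ tests. This constraint was studied by Gandikota et al.\ \cite{GGJZ} and Gebhard et al.\ \cite{Gebhard} for identifying all of $d=n^\theta$ defectives, with $d$ known. For $\gamma\le(\ln n)^{1-\Omega(1)}$, that task needs at least $(1/e-o(1))\gamma d(n/d)^{1/\gamma}$ tests \cite{Gebhard}. We know of no earlier bounds for partial detection with divisible items and unknown $d$.

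We determine this trade-off. For $d\ge2\ell$, large $n/\ell$, and every $1\le\gamma\le\ln(n/\ell)$, the number of tests is
\[
  \Theta\!\left(\gamma^2\ell\,(n/\ell)^{1/\gamma}\right).
\]
This exceeds the counting bound above, taken at $d=2\ell$, by a factor of order $\gamma$. The formula runs from $\Theta(n)$ at $\gamma=1$ to the bound of \cite{Bshouty} at $\gamma\approx\ln(n/\ell)$. Throughout this range, tests that count their defectives save at most a constant factor.

We also study leading constants as $\ell\to\infty$, for a fixed success probability $p$. When $\sqrt{\ln(n/\ell)}\ll\gamma\ll\ln(n/\ell)$, the constant for ordinary tests is exactly $p/e$. For the unrestricted problem of \cite{Bshouty}, where no constants were specified, we give upper and lower bounds that differ by a factor less than $2.38$. We do not determine the constant in that case.

\subsection{Our Technique}

The entropy of the answers is too crude a measure for divisible items, because much of it describes defectives that are never output. We therefore give those defectives away.

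List random items $x_1,x_2,\ldots$, and run the algorithm on each prefix $\{x_1,\ldots,x_k\}$. With probability about $\ell/k$, the last item $x_k$ is among the outputs. We then \emph{mark} it. There are about $\ell$ marked items per unit of $\ln k$. Suppose we are told the unmarked items, and the number of marked items in each test. Then we can recover the marked items from last to first, by running the algorithm and subtracting each recovered item from the counts.

Thus one vector of counts encodes the marked items of many scales. Over $\Theta(\gamma)$ scales there are $\Theta(\gamma\ell)$ such items, and the counts sum to only $O(\gamma^2\ell)$. A vector with so small a sum can hold this much information only if it has many coordinates. This gives the lower bound. For the exact constant we apply the argument in several windows of scales, and use scale locality to show that different windows need different tests.

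Compressing a set by repeatedly deleting recovered and random elements is an idea of Kapralov et al.\ \cite{KNPWWY}, who used it for the universal relation and for sampling in streams. Their message is the sketch of the whole set. Ours involves only the marked items, which is what makes the limit $\gamma$ visible. For unrestricted tests we instead use a telescoping identity, in the spirit of the area theorems of coding theory \cite{MMU}.

The upper bound combines two familiar tools: isolation by sampling at geometric rates \cite{JST,BHZ}, and constant-weight codes for locating one defective. We use disjoint samples whose sizes decrease by a factor $1+\Theta(1/\ell)$ at each step. Each item then pays for only one sample, and no estimate of $d$ is needed.

\section{Model and Main Results}

A randomized non-adaptive algorithm with $q$ tests draws a seed $S$ and forms pools $Q_1(S),\ldots,Q_q(S)$. An \emph{ordinary} test returns $\1[Q_i\cap I\ne\varnothing]$, and an \emph{additive} test returns $|Q_i\cap I|$. From the seed and the answers, the algorithm computes a set $L$. It \emph{succeeds} if $|L|=\ell$ and $L\subseteq I$. It is \emph{$\gamma$-divisible} if, for every seed, every item lies in at most $\gamma$ pools. Here $\gamma$ is a positive integer or $\infty$.

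Let $T_p(n,\ell,\gamma)$ be the least $q$ for which some $\gamma$-divisible algorithm with ordinary tests succeeds with probability at least $p$ on every $I$ with $|I|\ge2\ell$. Define $T^+_p(n,\ell,\gamma)$ in the same way for additive tests, so that $T_p^+\le T_p$. We write
\[
  N=n/\ell,\qquad \Lambda=\ln N,\qquad \Phi=\gamma^2\ell N^{1/\gamma}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that, whenever $\Lambda\ge16$ and $1\le\gamma\le\Lambda$,
\[
  c_0\Phi\le T^+_{2/3}(n,\ell,\gamma)\le T_{2/3}(n,\ell,\gamma)\le C_0\Phi .
\]
For $\gamma>\Lambda\ge16$, we have $T_{2/3}(n,\ell,\gamma)=\Theta(\ell\Lambda^2)$.
\end{theorem}

\begin{theorem}[Leading constant]\label{thm:sharp}
Fix $0<p<1$. Let $\ell\to\infty$ and $\gamma\to\infty$ with $\gamma=o(\Lambda)$. Then
\[
  \left(\frac{2p}{e^2}-o(1)\right)\Phi\le T_p^+(n,\ell,\gamma)\le T_p(n,\ell,\gamma)\le\left(\frac pe+o(1)\right)\Phi .
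\]
If in addition $\gamma/\sqrt\Lambda\to\infty$, then
\[
  T_p(n,\ell,\gamma)=\left(\frac pe+o(1)\right)\gamma^2\ell\,(n/\ell)^{1/\gamma}.
\]
\end{theorem}

\begin{theorem}[Unrestricted tests]\label{thm:free}
Fix $0<p<1$, and let $\ell\to\infty$ and $N\to\infty$. Then
\[
  \left(\frac{3p}{\pi^2}-o(1)\right)\ell\Lambda^2\le T_p(n,\ell,\infty)\le\left(\frac{p}{2\ln2}+o(1)\right)\ell\Lambda^2 .
\]
\end{theorem}

Since $\Phi=\ell\Lambda^2e^y/y^2$ with $y=\Lambda/\gamma$, Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}
Let $\Lambda\ge16$. A $\gamma$-divisible algorithm that has success probability $2/3$ for all $|I|\ge2\ell$ and uses $O(\ell\log^2(n/\ell))$ tests, ordinary or additive, has $\gamma=\Omega(\log(n/\ell))$.
\end{corollary}

\paragraph{The promise on $d$.}
Our lower bounds apply also to the harder problem in which only $d\ge\ell$ is promised. The upper bounds need some slack. At $d=\ell$ the algorithm must identify all of $I$. For $\ell\le n/2$ and $n\to\infty$, this takes $\Omega(\min\{n,\ell\log\ell\})$ ordinary tests at any fixed positive success probability, by Bay, Price, and Scarlett \cite[Corollary~2.1]{BPS}. For $\ell=\lfloor n/\ln n\rfloor$ this is $\Omega(n)$, while $\ell\log^2(n/\ell)=o(n)$. So the upper bound of \cite{Bshouty}, which is stated for all $d\ge\ell$, also needs slack for such $\ell$. The work \cite{BHZ} on which it relies assumes $d\ge4\ell$. The lower bound of \cite{Bshouty} is not affected.

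\section{Lower Bounds}

In this section we assume that the output always has exactly $\ell$ elements. Replacing other outputs by a fixed $\ell$-set cannot lower the success probability.

\subsection{Entropy}

We write $H$ for entropy and $\MI$ for mutual information, both in nats, and $h$ for the binary entropy function. We use the chain rule, subadditivity, and the fact that conditioning does not increase entropy \cite{CT}. We also use two estimates. First,
\begin{equation}\label{eq:h}
  h(z)\le z\ln(e/z)\qquad(0<z\le1).
\end{equation}
Second, if $V$ takes non-negative integer values and $0<\lambda<1$, then
\begin{equation}\label{eq:gibbs}
  H(V)\le \E[V]\ln\frac1\lambda+\ln\frac1{1-\lambda}.
\end{equation}
This is Gibbs' inequality for the reference distribution $v\mapsto(1-\lambda)\lambda^v$.

\subsection{One Vector of Counts Encodes Many Scales}

Consider an algorithm with success probability at least $p$, and integers $2\ell\le a<b\le n/2$. Let $X=(x_1,\ldots,x_b)$ be a uniformly random sequence of distinct items, independent of $S$. Put $I_k=\{x_1,\ldots,x_k\}$, and let $L_k$ be the output when the defective set is $I_k$.

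Given $S$ and $I_k$, the set $L_k$ is fixed and $x_k$ is uniform in $I_k$. Hence, for $a<k\le b$,
\[
  \Pr[x_k\in L_k]=\frac{\E|L_k\cap I_k|}{k}\ge\rho_k,\qquad\text{where }\rho_k=\frac{p\ell}{k}.
\]
If $x_k\in L_k$, we \emph{mark} position $k$ with probability $\rho_k/\Pr[x_k\in L_k]$, using a fresh coin. No other position is marked. The set $M\subseteq\{a+1,\ldots,b\}$ of marked positions satisfies $\Pr[k\in M]=\rho_k$ for $a<k\le b$. Define
\[
  \rho=\E|M|=\sum_{k=a+1}^b\rho_k,\qquad
  V_i=|\{k\in M:x_k\in Q_i\}|,\qquad
  V_i'=V_i\cdot\1[Q_i\cap I_a=\varnothing].
\]

\begin{lemma}[Peeling]\label{lem:peel}
For additive or ordinary tests,
\[
  \sum_{k=a+1}^b\rho_k\ln\frac{pn}{2ek}\le\sum_{i=1}^qH(V_i\mid S).
\]
For ordinary tests, the same holds with $V_i'$ in place of $V_i$.
\end{lemma}

\begin{proof}
Let $U$ list the unmarked items in order. Let $W$ list, for each $k\in M$, the rank of $x_k$ within $L_k$. Let $V=(V_1,\ldots,V_q)$.

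We claim that $(S,M,U,W,V)$ determines $X$. All unmarked items and their positions are given by $M$ and $U$. Process the marked positions in decreasing order. On reaching $k\in M$, we know $x_j$ for all $j>k$, so we can compute
\[
  |Q_i\cap I_k|=|\{j\le k:j\notin M,\ x_j\in Q_i\}|+V_i-|\{j>k:j\in M,\ x_j\in Q_i\}|.
\]
These numbers give the answers on $I_k$, and hence $L_k$. Then $W$ gives $x_k$.

For ordinary tests, $V'$ can replace $V$. Indeed, $I_a$ is known from $U$. A test that meets $I_a$ is positive on every $I_k$ with $k>a$, and every other test has $V_i'=V_i$.

Write $(n)_b=n(n-1)\cdots(n-b+1)$. By the claim,
\[
  \ln(n)_b=H(X\mid S)\le H(M)+H(U\mid M)+H(W\mid M)+\sum_iH(V_i\mid S).
\]
Given $M$, the list $U$ has at most $(n)_{b-|M|}\le(n)_b\,(n/2)^{-|M|}$ possible values, and $W$ has at most $\ell^{|M|}$. By \eqref{eq:h}, $H(M)\le\sum_k\rho_k\ln(e/\rho_k)$. Substituting these bounds gives
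\[
  \sum_k\rho_k\ln\frac{n\rho_k}{2e\ell}\le\sum_iH(V_i\mid S).
\]
Since $\rho_k=p\ell/k$, this is the lemma. The same calculation applies to $V'$.
\end{proof}

\subsection{Proof of the Main Lower Bound}

For a $\gamma$-divisible algorithm we have $\sum_iV_i\le\gamma|M|$. Apply \eqref{eq:gibbs} to each $V_i$ for each fixed seed, and average over the seed. Lemma~\ref{lem:peel} then gives, for every $0<\lambda<1$,
\begin{equation}\label{eq:master}
  \sum_{k=a+1}^b\rho_k\ln\frac{pn}{2ek}\le\gamma\rho\ln\frac1\lambda+q\ln\frac1{1-\lambda}.
\end{equation}

\begin{proof}[Proof of the bound $T^+_{2/3}\ge c_0\Phi$ in Theorem~\ref{thm:main}]
Take $p=2/3$, $a=2\ell$, and $b=\lfloor4\ell e^{\gamma/4}\rfloor$. Since $\gamma\le\Lambda$ and $\Lambda\ge16$, we have $b\le n/2$. Also
\[
  \rho\ge p\ell\ln\frac{b+1}{a+1}\ge\frac{\gamma\ell}{6}.
\]
For $k\le b$, the logarithm on the left of \eqref{eq:master} is at least
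\[
  \Gamma:=\Lambda-\gamma/4-4\ge\Lambda/2\ge\gamma/2 .
\]
Choose $\lambda=e^{1/4-\Gamma/\gamma}\le e^{-1/4}$. Then $\gamma\ln(1/\lambda)=\Gamma-\gamma/4$, and \eqref{eq:master} yields
\[
  \frac{\gamma\rho}{4}\le q\ln\frac1{1-\lambda}\le\frac{q\lambda}{1-\lambda}\le5q\lambda .
\]
Finally, $1/\lambda\ge e^{-5}N^{1/\gamma}$. Thus $q\ge\Phi/(120e^5)$.
\end{proof}

\begin{proof}[Proof of the lower bound on $T_p^+$ in Theorem~\ref{thm:sharp}]
Take $a=2\ell$ and $b=\lfloor2\ell e^{2\gamma}\rfloor$, which is eventually at most $n/2$. Comparison with integrals gives
\[
  \rho=p\ell(2\gamma+O(1)),\qquad \sum_k\rho_k\ln(k/\ell)=p\ell(2\gamma^2+O(\gamma)).
\]
So the left side of \eqref{eq:master} is $\rho(\Lambda-\gamma-O(1))$. Choose $\lambda=e^2N^{-1/\gamma}=o(1)$. Then $\rho(\gamma-O(1))\le(1+o(1))q\lambda$, which gives $q\ge(2p/e^2-o(1))\Phi$.
\end{proof}

\subsection{Different Windows Need Different Tests}

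We now prove the exact lower bound in Theorem~\ref{thm:sharp}. The tests are ordinary, $\gamma=o(\Lambda)$, and $\Lambda=o(\gamma^2)$.

Fix $0<\varepsilon<1/2$, and put $J=\lceil\varepsilon^{-2}\rceil$ and $R=e^{\varepsilon^2\gamma/2}$. For $0\le j<J$, \emph{window $j$} is given by
\[
  a_j=\left\lceil2\ell e^{(j+\varepsilon)\varepsilon\gamma}\right\rceil,\qquad
  b_j=\left\lfloor2\ell e^{(j+1)\varepsilon\gamma}\right\rfloor .
\]
Eventually $2\ell\le a_j<b_j\le n/2$ for all these $j$. Call a pool $Q$ \emph{live} in window $j$ if
\[
  \frac1{Rb_j}<\frac{|Q|}{n}<\frac R{a_j}.
\]
Since $a_{j+1}\ge R^2b_j$, a pool is live in at most one window. Let $q_j$ be the expected number of pools that are live in window $j$. Then $\sum_jq_j\le q$.

\begin{lemma}[Locality]\label{lem:local}
Let $\gamma$ be sufficiently large, and take $(a,b)=(a_j,b_j)$. If $Q_i(s)$ is not live in window $j$, then
\[
  H(V_i'\mid S=s)\le\frac{\ln R+2}{R}.
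\]
\end{lemma}

\begin{proof}
Condition on $S=s$ and put $m=|Q_i|/n$. If $m\le1/(Rb)$, then
\[
  \E V_i'\le\E|Q_i\cap I_b|=mb\le1/R .
\]
Otherwise $ma\ge R$. The pool misses $I_a$ with probability at most $e^{-ma}$. Given that it does, the expectation of $|Q_i\cap I_b|$ is $(b-a)|Q_i|/(n-a)\le2mb$. Therefore
\[
  \E V_i'\le2\,\frac ba\,(ma)e^{-ma}\le2e^{\varepsilon\gamma}Re^{-R}\le1/R
\]
for large $\gamma$. In both cases, apply \eqref{eq:gibbs} with $\lambda=1/R$.
\end{proof}

Let $\rho^{(j)}=(1-\varepsilon+o(1))\varepsilon p\gamma\ell$ be the value of $\rho$ in window $j$, and set
\[
  \lambda_j=e\left(\frac{2eb_j}{pn}\right)^{1/\gamma}=(1+o(1))\,e^{1+(j+1)\varepsilon}N^{-1/\gamma}=o(1).
\]
Use Lemma~\ref{lem:peel} with $V'$. Bound the entropy of each live test by \eqref{eq:gibbs}, and that of every other test by Lemma~\ref{lem:local}. This gives
\[
  \rho^{(j)}\ln\frac{pn}{2eb_j}\le\gamma\rho^{(j)}\ln\frac1{\lambda_j}+q_j\ln\frac1{1-\lambda_j}+q\,\frac{\ln R+2}{R}.
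\]
By the choice of $\lambda_j$, the left side exceeds the first term on the right by exactly $\gamma\rho^{(j)}$. Moreover $1/\lambda_j\le e^{\Lambda/\gamma}=e^{o(\gamma)}$, whereas $R=e^{\varepsilon^2\gamma/2}$. Dividing by $\lambda_j$, we obtain
\[
  \frac{\gamma\rho^{(j)}}{\lambda_j}\le(1+o(1))q_j+o(q).
\]
The number of windows is fixed, so summing over them gives
\[
  q\ge(1-\varepsilon-o(1))\,\frac pe\,\Phi\sum_{j=0}^{J-1}\varepsilon e^{-(j+1)\varepsilon}.
\]
The sum tends to $1$ as $\varepsilon\to0$. Hence $q\ge(p/e-o(1))\Phi$.

\subsection{An Area Bound for Unrestricted Tests}

In this subsection the tests are ordinary and $\gamma$ is arbitrary. The items $x_1,x_2,\ldots$ are now \emph{independent} and uniform in $[n]$, and independent of $S$. Let $Y_k$ be the answer vector on $I_k=\{x_1,\ldots,x_k\}$, and let $L_k$ be the output.

\begin{lemma}[Area bound]\label{lem:area}
For any $q$ pools,
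\[
  \sum_{k\ge1}\MI(x_k;Y_k\mid S)\le\frac{\pi^2}{6}\,q .
\]
\end{lemma}

\begin{proof}
It suffices to treat a fixed seed. The vector $Y_{k-1}$ is independent of $x_k$, and the two together determine $Y_k$. Thus
\[
  H(Y_{k-1})=H(Y_{k-1}\mid x_k)=H(Y_k\mid x_k)+H(Y_{k-1}\mid Y_k,x_k),
\]
and so
\[
  \MI(x_k;Y_k)=H(Y_k)-H(Y_{k-1})+H(Y_{k-1}\mid Y_k,x_k).
\]
The first two terms telescope to zero, because $H(Y_0)=0$ and $H(Y_k)\to0$.

The vectors $Y_{k-1}$ and $Y_k$ agree on all tests that do not contain $x_k$. With $m_i=|Q_i|/n$, it follows that
\[
  H(Y_{k-1}\mid Y_k,x_k)\le\sum_im_i\,h\big((1-m_i)^{k-1}\big).
\]
Fix a test with $0<m_i<1$, since the others contribute nothing, and put $z_k=(1-m_i)^k$. The function $h(z)/z$ is decreasing, so
\[
  \sum_{k\ge1}m_ih(z_{k-1})=\sum_{k\ge1}(z_{k-1}-z_k)\frac{h(z_{k-1})}{z_{k-1}}\le\int_0^1\frac{h(z)}z\,dz=\frac{\pi^2}6 .\qedhere
\]
\end{proof}

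The expected number of repeated items among $x_1,\ldots,x_{3\ell}$ is at most $\binom{3\ell}2/n$. By Markov's inequality, $|I_k|\ge2\ell$ with probability at least $1-5/N$ for every $k\ge3\ell$. The algorithm therefore succeeds on $I_k$ with probability at least $p'=p(1-5/N)$. By symmetry among $x_1,\ldots,x_k$,
\[
  \theta:=\Pr[x_k\in L_k]\ge p'\ell/k .
\]
Revealing whether $x_k\in L_k$ shows that $H(x_k\mid Y_k,S)\le h(\theta)+\theta\ln\ell+(1-\theta)\ln n$. With \eqref{eq:h}, this gives $\MI(x_k;Y_k\mid S)\ge\theta\ln(N\theta/e)$. The last expression increases for $\theta\ge1/N$, so
\[
  \MI(x_k;Y_k\mid S)\ge\frac{p'\ell}k\ln\frac{p'n}{ek}\qquad(3\ell\le k\le p'n/e).
\]
The right side decreases in $k$, so its sum is at least its integral over $[3\ell,p'n/e]$. If $p'N\ge3e$, Lemma~\ref{lem:area} now yields
\[
  q\ge\frac{3p'}{\pi^2}\,\ell\,\ln^2\frac{p'N}{3e}.
\]
This proves the lower bound in Theorem~\ref{thm:free}, and the lower bound for $\gamma>\Lambda$ in Theorem~\ref{thm:main}.

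\section{A Matching Upper Bound}

\subsection{Blocks}

Choose positive numbers $s_j$ with sum at most $1$. Each item independently joins block $j$ with probability $s_j$, and joins no block with the remaining probability. A defective is \emph{isolated} if it lies in a block that has no other defective.

For a block of $B\ge1$ items, choose the least $m$ such that $\binom mw\ge B$ for some $1\le w\le\gamma$. Give the block $m$ tests of its own, and place its items in distinct $w$-subsets of these tests. Exactly $w$ of the tests are positive if and only if the block contains exactly one defective, and the positive tests then name that defective. The algorithm outputs $\ell$ isolated defectives if there are that many. It is $\gamma$-divisible.

A block of $B$ items uses at most $f(B)$ tests, where
\[
  f(x)=\begin{cases}
    (\gamma!\,x)^{1/\gamma}+\gamma\min\{1,x\}&\text{if }\gamma<\infty,\\
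    (1+\varepsilon)\log_2(1+x)+C_\varepsilon\min\{1,x\}&\text{if }\gamma=\infty .
  \end{cases}
\]
Here $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends only on $\varepsilon$. The two cases follow from $\binom m\gamma\ge(m-\gamma+1)^\gamma/\gamma!$ and $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$. In both, $f$ is concave and increasing, with $f(0)=0$.

\begin{lemma}[Budget]\label{lem:budget}
Let $D\ge1$ and $F=\sum_jf(Dns_j)$. The number of tests exceeds $(1+D^{-1/2})F$ with probability at most $D^{-1/2}$.
\end{lemma}

\begin{proof}
Let $B_j$ be the size of block $j$, so that $\E B_j=ns_j$. By monotonicity and concavity,
\[
  f(B_j)\le f(Dns_j)\left(1+\frac{B_j}{Dns_j}\right).
\]
So the number of tests is at most $F+Z$, where $Z\ge0$ and $\E Z=F/D$. Apply Markov's inequality to $Z$.
\end{proof}

If the budget is exceeded, the algorithm performs no tests and fails. The budget is thus a bound for every seed.

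For $K\ge1$ and $0<\sigma\le1$, the \emph{geometric family} $G(K,\sigma)$ consists of the blocks $j\ge1$ with
\[
  s_j=\frac\sigma K\left(1+\frac1K\right)^{-j}.
\]
These probabilities sum to $\sigma$. With $s_0=\sigma/K$, they satisfy $s_j=K(s_{j-1}-s_j)=(K+1)(s_j-s_{j+1})$. Hence every non-increasing function $\varphi\ge0$ satisfies
\begin{equation}\label{eq:riemann}
  K\int_0^{\sigma/K}\varphi(s)\,ds\le\sum_{j\ge1}s_j\varphi(s_j)\le(K+1)\int_0^{\sigma/K}\varphi(s)\,ds .
\end{equation}
Take $\varphi(s)=f(Dns)/s$, and suppose that $t=Dn/K\ge2$. Then
\begin{equation}\label{eq:cost}
  \sum_{j\ge1}f(Dns_j)\le(K+1)\int_0^t\frac{f(x)}x\,dx
  =(K+1)\cdot\begin{cases}
    \gamma(\gamma!\,t)^{1/\gamma}+\gamma(1+\ln t)&\text{if }\gamma<\infty,\\
    \frac{1+\varepsilon}{2\ln2}\ln^2t+O_\varepsilon(\ln t)&\text{if }\gamma=\infty .
  \end{cases}
\end{equation}

\begin{lemma}[Isolation]\label{lem:iso}
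Let $|I|=d$, and let $Z$ count the isolated defectives in the blocks of $G(K,\sigma)$. Then
\[
  \E Z\ge K\big(1-e^{-\sigma d/K}\big),\qquad \Var Z\le4(K+1).
\]
\end{lemma}

\begin{proof}
We have $\E Z=\sum_jds_j(1-s_j)^{d-1}$. By \eqref{eq:riemann}, this is at least $K(1-(1-\sigma/K)^d)$, which gives the first bound.

For $x\in I$, let $Z_x$ be the same count for $I\setminus\{x\}$. It does not depend on the block of $x$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} therefore gives
\begin{equation}\label{eq:ES}
  \Var Z\le\sum_{x\in I}\E(Z-Z_x)^2 .
\end{equation}
We have $|Z-Z_x|\le1$, and $Z\ne Z_x$ only if $x$ joins a block of the family that contains at most one other defective. If $\xi$ is binomial with parameters $d-1$ and $s$, then
\[
  \Pr[\xi\le1]\le2\,\E2^{-\xi}=2(1-s/2)^{d-1}.
\]
Using \eqref{eq:riemann} again,
\[
  \Var Z\le2d\sum_js_j(1-s_j/2)^{d-1}\le2d(K+1)\int_0^1(1-s/2)^{d-1}ds\le4(K+1).\qedhere
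\]
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Let $\gamma\le\Lambda$. Use $G(K,1)$ with $K=10^8\ell$, and take $D=10^4$. Then $t=N/10^4\ge2$. Since $1+\ln t\le\gamma t^{1/\gamma}$, the right side of \eqref{eq:cost} is at most $2(K+1)\gamma^2t^{1/\gamma}=O(\Phi)$. So the budget is $O(\Phi)$, and it is exceeded with probability at most $1/100$.

Suppose that $2\ell\le d\le K/100$. A given defective fails to be isolated with probability at most $ds_1\le1/100$. By Markov's inequality, at least $d/2\ge\ell$ defectives are isolated with probability at least $49/50$.

Suppose that $d>K/100$. Then $\E Z\ge K/101$ by Lemma~\ref{lem:iso}. Chebyshev's inequality gives $Z\ge K/202\ge\ell$, except with probability at most $8\cdot202^2/K<1/50$.

In both cases the success probability exceeds $2/3$. For $\gamma>\Lambda$, use the algorithm for the limit $\lfloor\Lambda\rfloor$, which makes $O(\ell\Lambda^2)$ tests. This completes the proof of Theorem~\ref{thm:main}.

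\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:sharp} and~\ref{thm:free}}

We treat the two theorems together. In the setting of Theorem~\ref{thm:sharp}, put $\Psi=\Phi/e$ and $\omega=\sqrt\gamma$. In that of Theorem~\ref{thm:free}, put $\Psi=\ell\Lambda^2/(2\ln2)$ and $\omega=\sqrt\Lambda$. We must show that $(p+o(1))\Psi$ tests suffice.

Fix $0<\varepsilon<1/8$ with $p+4\varepsilon<1$. Set $K=(1+4\varepsilon)\ell$ and $D=\varepsilon^{-2}$. Choose a constant $A\ge2$ such that
\[
  K\big(1-e^{-d/(4K)}\big)\ge(1+3\varepsilon)\ell\qquad\text{for all }d\ge A\ell .
\]
Implied constants may depend on $\varepsilon$, and all estimates are uniform in $I$.

The algorithm uses two families of blocks. The first has $K'=\lceil10A\ell\rceil$ blocks, each of probability $3/(4K')$. The second is $G(K,1/4)$, of which only a part is tested. Put $P=\lceil\omega K\rceil$ and $P'=\lceil(p+4\varepsilon)P\rceil$, and choose a uniform residue $r$ modulo $P$. Block $j$ of the second family is \emph{kept} if $(j-r)\bmod P<P'$. The other blocks of this family get no tests.

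\medskip
\noindent\textbf{Few defectives: $2\ell\le d\le A\ell$.}
Each defective is isolated in the first family with probability at least $\frac34(1-d/K')\ge0.675$. The number of such defectives has mean at least $1.35\ell$. Its variance is at most $d=O(\ell)$, by the argument of \eqref{eq:ES}. It is therefore at least $\ell$ with probability $1-o(1)$.

\medskip
\noindent\textbf{Many defectives: $d>A\ell$.}
By Lemma~\ref{lem:iso}, the whole second family isolates at least $(1+2\varepsilon)\ell$ defectives with probability $1-o(1)$. Most of them lie in the blocks with indices in
\[
  \mathcal J=\{j\ge1:\varepsilon^2\le ds_j\le\varepsilon^{-2}\}.
\]
Indeed, the blocks with $ds_j<\varepsilon^2$ contain at most $(K+1)\varepsilon^2$ defectives in expectation, by summing a geometric series. If $ds_j>\varepsilon^{-2}$, then $s_{j+1}\ge s^*:=1/(2\varepsilon^2d)$. So, if there are such blocks, the expected number of defectives isolated in them is at most
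\[
  (K+1)\int_{s^*}^1d(1-s)^{d-1}ds\le(K+1)e^{-1/(2\varepsilon^2)}\le(K+1)\varepsilon^2 .
\]
The two expectations total at most $4\varepsilon^2\ell$. By Markov's inequality, at most $2\varepsilon\ell$ isolated defectives lie in the blocks outside $\mathcal J$, except with probability $2\varepsilon$.

The set $\mathcal J$ is an interval of $O(K)=o(P)$ indices. All its blocks are therefore kept with probability at least $p+4\varepsilon-o(1)$. Altogether, the kept blocks isolate at least $\ell$ defectives with probability at least $p+2\varepsilon-o(1)$.

\medskip
\noindent\textbf{The number of tests.}
We bound the sum $F$ of Lemma~\ref{lem:budget} over the tested blocks, uniformly in $r$. The first family contributes at most $K'f(DN)=o(\Psi)$.

Divide the indices of the second family into consecutive groups of length $P$. Each group has $P'$ kept blocks, and $f(Dns_j)$ decreases in $j$. Comparing each group with the preceding one gives
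\[
  \sum_{j\text{ kept}}f(Dns_j)\le Pf(Dns_1)+\frac{P'}P\sum_{j\ge1}f(Dns_j).
\]
The first term is $O(\omega\ell f(DN))=o(\Psi)$. For the second, use \eqref{eq:cost} with $t=\Theta(N)$. In the setting of Theorem~\ref{thm:sharp},
\[
  (\gamma!)^{1/\gamma}=(1/e+o(1))\gamma,\qquad t^{1/\gamma}=(1+o(1))N^{1/\gamma},\qquad \ln t=o(\gamma N^{1/\gamma}).
\]
In that of Theorem~\ref{thm:free}, $\ln t=(1+o(1))\Lambda$. In both settings we obtain
\[
  F\le(1+\varepsilon)(1+4\varepsilon)(p+4\varepsilon+o(1))\Psi .
\]
By Lemma~\ref{lem:budget}, the number of tests exceeds $1+\varepsilon$ times this bound with probability at most $\varepsilon$. With that budget, the success probability is at least $p+\varepsilon-o(1)\ge p$ for every $d\ge2\ell$. Letting $\varepsilon\to0$ completes both proofs.

\section{Conclusion}

For $d\ge2\ell$, large $n/\ell$, and at most $\gamma\le\ln(n/\ell)$ tests per item, non-adaptive partial detection with unknown $d$ takes $\Theta(\gamma^2\ell(n/\ell)^{1/\gamma})$ tests, whether the tests are ordinary or additive. The order $\ell\log^2(n/\ell)$ can therefore be reached only by placing some items in $\Omega(\log(n/\ell))$ tests. For $\ell\to\infty$ and $\sqrt{\ln(n/\ell)}\ll\gamma\ll\ln(n/\ell)$, isolating defectives in disjoint blocks is optimal for ordinary tests even in the leading constant.

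\paragraph{Open problem.}
Is the block algorithm also asymptotically optimal outside this range? When $\gamma\to\infty$ with $\gamma=O(\sqrt{\ln(n/\ell)})$, our bounds differ by a factor $e/2$. When $\gamma$ is unrestricted, they differ by a factor $\pi^2/(6\ln2)$.

\end{document}
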